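# Active Exploration via Nested Generation: A Sharp Depth Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model can guide exploration by generating outcomes that the agent has not yet seen. We ask how close this brings the agent to the Bayes-optimal policy. The answer is governed by the *depth* of generation: how many times in succession generated data serves as the context for new rollouts. For independent, exchangeable actions with arbitrary outcomes and horizon $T$, the best ratio to the Bayes-optimal regret that depth $d$ can guarantee is $T^{1/d}$, up to a factor $O(d^2)$. The upper bound is attained by an index policy that generates polynomially many outcomes, uniformly in $d$. The lower bound holds for an exact model and any finite budget of rollouts, of any length. Thus every method that only imputes missing data, including Thompson sampling, has worst-case ratio $\Omega(T)$. Depth $\Theta(\log T/\log\log T)$ is necessary and sufficient for a polylogarithmic ratio, and depth $\log_2T$ gives a constant one.

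## 1 Introduction

Cai, Namkoong, Russo and Zhang (2024) showed how to explore with a next-outcome predictor in place of an explicit Bayesian model. Their agent fills in the unobserved outcomes by autoregressive generation and treats the completed table as a posterior sample. The approach is attractive because features and outcomes can be unstructured. The model interprets them, and the agent only needs to sample.

With an exact model, their main regret bound has order $\sqrt{KT\log K}$ for $K$ actions. Algorithms that ignore the model also attain this rate. A refinement credits the model for ruling out unpromising actions, but an accurate model knows much more. It knows which actions reveal their quality quickly and which early signals justify a second look. The policy that uses all of this knowledge is the Bayes-optimal one.

> *Can an agent that only samples from a sequence model explore nearly as well as the Bayes-optimal policy? If so, what must it generate?*

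Earlier work studies the length of the generated sequences. We show that neither longer rollouts nor more of them suffice. Imputation tells the agent what might happen, whereas good exploration also depends on what the agent would know partway through. To extract that from the model, the agent must stop an imagined trajectory, treat it as data, and generate again. The same need then arises inside the imagined trajectory.

**Our approach.** We treat the depth of this recursion as a resource and determine its value. The upper bound groups each action's outcomes into geometrically growing blocks. It then samples, without bias, a perturbed version of the stopping problem that defines the Gittins index. The lower bound uses a chain of signals, each of which determines only whether the next one is informative.

**Outline.** Section 2 explains the phenomenon and lists the contributions. Section 3 defines the model, Section 4 gives the algorithm, and Section 5 states the results. Section 6 discusses earlier work. All proofs are in the appendix.

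## 2 Key ideas: Imagining what one would know

### 2.1 What imputation misses

**Example 1.** A platform has many new articles, about half of which have a slightly higher click rate than the rest. Each article attracts a comment as soon as it is shown. For a few articles, the comment reveals the click rate to anyone who can interpret it. For the others it is noise. The sequence model knows which articles are which and can interpret the comments.

A Bayes-optimal agent tries the articles with revealing comments and finds a good one within a few rounds. An agent that imputes missing data sees the same thing for both kinds of article: an unfamiliar comment, followed by clicks at one of two rates. To tell them apart, it must fix a generated comment and regenerate the clicks several times. The comment is revealing exactly when these completions agree.

### 2.2 Nested generation

In Example 1, generation from generated data succeeds where imputation fails. Now add an earlier, cheaper signal that may predict whether the comment will be revealing. This signal says nothing about the click rate itself, and recognizing its value takes a third level of generation. Repeating the construction gives the following hierarchy.

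| Depth | Examples | Best ratio to Bayes-optimal regret |
|---|---|---|
| $1$ | Thompson sampling, Bayes UCB, any function of imputed tables | $\Theta(T)$ |
| $2$ | Knowledge gradient by simulation | $\Theta(\sqrt T)$ |
| fixed $d$ | Algorithm 2 | $\Theta(T^{1/d})$ |
| $\lfloor\log_2T\rfloor$ | Algorithm 2 | $\Theta(1)$ |

### 2.3 Our contributions

1. **An algorithm for every depth.** Depth $d$ and polynomially many generated outcomes give regret at most $9T^{1/d}$ times the Bayes-optimal regret, plus an arbitrarily small constant. An approximate model adds a penalty determined by its offline loss (Theorem 1).
2. **A matching lower bound.** No depth-$d$ agent improves this ratio by more than a factor $O(d^2)$. At any fixed depth, the reward lost relative to the Bayes-optimal policy can also be linear in $T$ (Theorem 2).
3. **The scope of the hierarchy.** With a fixed finite outcome alphabet, depth one already gives a constant ratio. With dependent actions, polynomially many rollouts do not suffice at any depth (Propositions 1 and 2).

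## 3 Preliminaries: Exploration with a black-box sequence model

There are $K\ge2$ actions. Action $a$ has features $Z^{(a)}$, observed at the start, and outcomes $Y^{(a)}_1,Y^{(a)}_2,\dots$, all in standard Borel spaces. Its $i$th play reveals $Y^{(a)}_i$ and earns $R(Y^{(a)}_i)\in[0,1]$, where $R$ is known. We use the infinite-population form of the assumptions of Cai et al.

**Assumption 1 (Independence).** The pairs $(Z^{(a)},Y^{(a)}_{1:\infty})$ are independent across actions, with common law $p^*$.

**Assumption 2 (Exchangeability).** Given $Z^{(a)}$, the sequence $Y^{(a)}_{1:\infty}$ is exchangeable.

By de Finetti's theorem, each action has a random long-run mean reward $\mu_a$. Put $\mu^*=\max_a\mu_a$ and define
$$
\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{A_t}),\qquad \mathrm{OPT}=\inf_\pi \mathrm{Reg}(\pi).
$$
The infimum is over all policies that know $p^*$.

Cumulative regret against the best action in hindsight exceeds $\mathrm{Reg}$ by a nonnegative amount that does not depend on the policy. Our upper bounds, and all statements about $\mathrm{Reg}-\mathrm{OPT}$, therefore hold for that notion too. Our lower bounds on ratios concern $\mathrm{Reg}$.

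The agent has a sequence model $\hat p(y_{i+1}\mid z,y_{1:i})$, which need not be exchangeable. Its excess offline log-loss on sequences of length $T$ is
$$
\varepsilon=\mathbb E\,D_{\rm KL}\big(p^*(Y_{1:T}\mid Z)\,\|\,\hat p(Y_{1:T}\mid Z)\big).
$$

**Definition 1 (Depth).** In a *call*, the agent supplies a context and receives an autoregressive continuation of any finite length it chooses. A context consists of some $Z^{(a)}$ and a list of outcomes that the agent has observed or generated. Observed outcomes have depth $0$. A call, and every outcome it returns, has depth one more than the largest depth in its context, or depth $1$ if the list is empty. An agent has *depth $d$* if all its calls have depth at most $d$.

A complete imputation from the observed history has depth one, although each generated outcome conditions on those before it. The definition does not limit the agent's memory, its computation, or how often it adapts to real data.

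## 4 Active exploration via nested generation

Fix $1\le d\le\log_2T$ and a tolerance $\eta\in(0,1]$. Set
$$
B=T^{1/d},\qquad L=d-1,\qquad \rho=e^{-2/T},\qquad k=\lceil 9B^2\rceil,\qquad \zeta=1/\lceil 20T^2/\eta\rceil .
$$

### 4.1 Playing in blocks

Let $n_j=\lceil B^j\rceil-1$ for $0\le j\le L$, and let $H=n_L$. A *state at level $j$* is a history $h=(z,y_{1:n_j})$ of one action.

For $j<L$, playing the action's next block takes $b_j=n_{j+1}-n_j$ rounds and leads to a state $h'$ at level $j+1$. Choosing an action at level $L$ means playing it forever, so we put $b_L=\infty$. Write $w_j=1-\rho^{b_j}$, so that $w_L=1$.

Let $X=R(Y_{H+1})$ and $m(h)=\mathbb E_{\hat p}[X\mid h]$. Then $\mathbb E_{\hat p}[m(h')\mid h]=m(h)$, even if $\hat p$ is not exchangeable.

### 4.2 A stopping value that can be sampled exactly

An index policy asks whether an action is worth continuing when a sure reward $\lambda$ is available instead. Estimating this accurately at every node of a simulation tree would cost $T^{O(d)}$. We avoid that cost by randomly perturbing the price of each block.

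Let $\hat m$ be the average of $X$ over $\zeta^{-2}$ independent completions of $h$. Let $\Gamma$ be an independent gamma variable with shape $k$ and mean $1$. For $h$ at level $j$ and $\lambda\in\mathbb R$, define by backward induction
$$
\begin{aligned}
P(h,\lambda)&=\mathbb E_{\hat p}[W(h',\lambda)\mid h]\qquad(P=0\text{ at level }L),\\
W(h,\lambda)&=\mathbb E\big((1-w_j)P(h,\lambda)-\Gamma w_j(\lambda-\hat m)\big)_+,\\
F(h,\lambda)&=(1-w_j)P(h,\lambda)-w_j(\lambda-m(h)).
\end{aligned}
$$

> **Algorithm 1: $\mathrm{Coin}(h,\lambda)$, for $h$ at level $j$ and $\lambda\in[0,1]$**
>
> 1. Draw $\hat m$.
> 2. Define a *trial* as follows. With probability $w_j$, its result is a Bernoulli draw with mean $(\hat m-\lambda)_+$. Otherwise, generate a fresh successor $h'$ and use $\mathrm{Coin}(h',\lambda)$.
> 3. Run one trial. If its result is $0$, or if $\hat m\ge\lambda$, return that result.
> 4. Run further independent trials until $k$ of them give $1$. Let $G$ be a sum of independent unit exponentials, one for each trial in this step.
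> 5. Return a Bernoulli draw with mean $\big(1-w_j(\lambda-\hat m)G/k\big)_+$.

Step 4 is expensive when successes are rare, but it is then rarely reached. The two effects cancel.

**Lemma 1 (Correctness).** $\mathrm{Coin}(h,\lambda)$ has mean $W(h,\lambda)$ and runs at most $k+1$ trials in expectation.

### 4.3 The index policy

> **Algorithm 2: Index policy via nested generation**
>
> 1. To compute the index $g(h)$, estimate $F(h,\lambda)$ to within $\zeta$ at each $\lambda\in\{0,\zeta,\dots,1\}$. Do so by averaging independent copies of $(1-w_j)\mathrm{Coin}(h',\lambda)-w_j(\lambda-X)$, with $h'$ and $X$ generated from $h$. The first term is omitted at level $L$.
> 2. Let $g(h)$ be the smallest grid point whose estimate is at most $-\zeta$, or $1$ if there is none.
> 3. Compute every action's index. Repeatedly play the next block of an action with the largest index, and then recompute that action's index.

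Appendix A.3 specifies the sample sizes and a cap on total generation.

## 5 The price of bounded depth

### 5.1 Theory Part I: Depth $d$ achieves the ratio $T^{1/d}$

**Theorem 1.** Let $1\le d\le\log_2T$ and $\eta\in(0,1]$. Algorithm 2 has depth $d$ and generates at most $K\cdot\mathrm{poly}(T,1/\eta,\log K)$ outcomes. The polynomial depends neither on $d$ nor on the outcome space. For every $p^*$ satisfying Assumptions 1 and 2 and every $\hat p$,
$$
\mathrm{Reg}\;\le\;\underbrace{9\,T^{1/d}\,\mathrm{OPT}+\eta}_{\text{regret with an exact model}}\;+\;\underbrace{4T\sqrt{K\varepsilon}}_{\text{prediction error}} .
$$

At $d=\lfloor\log_2T\rfloor$ the ratio is at most $36$. With an exact model, this one algorithm therefore inherits, up to constants, every Bayes regret bound for every policy under these assumptions. That includes the screening bound of Cai et al. The prediction penalty has the same order as theirs.

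*Proof sketch.* Rounding a policy's play counts up to whole blocks costs a factor $B$. Ceasing to learn after $T/B$ rounds also costs a factor $B$. These costs add, so $d-1$ blocks per action suffice. To compare Algorithm 2 with the best block policy, we represent each action by a random prize and track the expected largest prize. The perturbation $\Gamma$ makes this potential optimistic. The excess is proportional to the regret of the preceding block, and a change of discount factor absorbs it. See Appendices A.2 and A.3. ∎

### 5.2 Theory Part II: No depth-$d$ agent does much better

**Theorem 2.** Let $d\ge1$ and $(2d)^d\le n\le T$ be integers. There is $K=O(dT\log T)$ with the following property. For every $Q\ge1$ and every depth-$d$ agent that makes at most $Q$ calls, some $p^*$ with $K$ actions satisfies Assumptions 1 and 2 and, with $\hat p=p^*$,
$$
\mathrm{Reg}\ge\frac{T}{64\sqrt n},\qquad\qquad \mathrm{OPT}\le\frac{9d^2}{n^{1/d}}\cdot\frac{T}{\sqrt n}.
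$$
Each outcome has $O(d\log(TQ))$ bits. The result holds even if every call also reports the exact posterior law of $\mu_a$ given its context.

The proof is in Appendix A.4. To combine the two theorems, let $\mathcal C_d(T)$ be the infimum of those $C$ for which some depth-$d$ agent guarantees $\mathrm{Reg}\le C\cdot\mathrm{OPT}+1$ whenever $\hat p=p^*$. Its number of calls may be any function of $K$ and $T$. Taking $\eta=1$ and $n=T$ gives our main conclusion.

**Corollary 1 (Depth hierarchy).** If $T\ge\max\{(2d)^d,2^{14}\}$, then
$$
\frac{T^{1/d}}{1152\,d^2}\;\le\;\mathcal C_d(T)\;\le\;9\,T^{1/d}.
$$
In particular, for each fixed $c>0$, the smallest depth that guarantees the ratio $(\log T)^c$ is $\Theta(\log T/\log\log T)$.

For comparison, always playing the action with the best prior mean has regret at most $T\cdot\mathrm{OPT}$, since its regret in each round is the least possible first-round regret. In this worst-case sense, imputation improves on never exploring by at most a constant factor.

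The loss can also be large in absolute terms. Taking $n=(1152d^2)^d$ in Theorem 2 gives, for every $T\ge n$, an instance with
$$
\frac{\mathrm{Reg}-\mathrm{OPT}}{T}\ge\frac{1}{128\,(34d)^d}.
$$
At a fixed depth, the worst-case per-period shortfall does not vanish as the horizon grows.

### 5.3 The roles of rich outcomes and independence

The hierarchy does not appear with binary outcomes, because the agent can then reconstruct the relevant part of the model.

**Proposition 1 (Small alphabets).** Suppose there are $A$ possible outcomes. Under Assumptions 1 and 2, some depth-one agent generates $\mathrm{poly}(T^A,K,1/\eta)$ outcomes and has $\mathrm{Reg}\le36\,\mathrm{OPT}+2\eta+4T\sqrt{K\varepsilon}$.

Independence, on the other hand, is essential to Theorem 1. For dependent actions, let a call supply any partial table of outcomes and receive an exact conditional sample of the whole table.

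**Proposition 2 (Dependent actions).** Let $1\le\kappa\le T$ be an integer. For every agent that makes at most $2^{\kappa/2}/(200T)$ such calls, there is a task distribution with $6T$ actions, exchangeable over time, on which $\mathrm{OPT}\le\kappa$ and $\mathrm{Reg}\ge T/2$.

## 6 Related work

**Exploration with sequence models.** Our setting and the use of offline loss come from Cai et al. (2024), which Zhang et al. (2025) extend to contextual bandits. Wen et al. (2021) and Mittal et al. (2025) show that one-step predictions are insufficient for exploration. Valdettaro et al. (2027) bound the regret caused by finite rollout length. These papers do not compare with the Bayes-optimal regret. Their rollout-based rules, when implemented by sampling, have depth at most two.

**Competing with the Bayes-optimal policy.** For discounted problems the optimal policy is an index rule (Gittins, 1979). Our potential adapts the retirement argument of Whittle (1980) and the prevailing charges of Weber (1992). Guha and Munagala (2013) approximate the optimal reward given explicit state spaces. Sellke and Valiant (2026) prove that Thompson sampling is 2-competitive for the number of mistakes. There, every play other than one designated best action is a mistake. Our instances have many best actions, so the results are consistent.

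**Nested simulation.** Sparse sampling has cost exponential in the horizon (Kearns et al., 2002). The closest result on depth is due to Chen and Goldberg (2018), who approximate an optimal stopping value to additive error $1/(d+1)$ with $d$ levels of nesting. Baas et al. (2023) apply their method to Gittins indices. A regret ratio requires accuracy of order $\mathrm{OPT}/T$, at which these guarantees give no polynomial bound. Zhou et al. (2021) construct recursive unbiased estimators under a regularity condition, at a cost that grows at least exponentially with the number of stages. The gamma identity in Algorithm 1 is due to Huber (2017).

**Other hierarchies.** Hoover and Keisler (1984) classify stochastic processes by the number of nested conditional expectations needed to distinguish them. Theorem 2 is a quantitative, exchangeable separation of that kind. Kuhn et al. (2016) prove a trade-off of similar shape between communication rounds and approximation in distributed computing. Geometric blocks and factors $T^{1/d}$ also occur in batched bandits (Perchet et al., 2016; Gao et al., 2019). Those papers restrict adaptation to real data, which our lower bound leaves unrestricted.

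## 7 Discussion

For independent actions, polynomially many samples from a sequence model suffice to explore within a constant factor of Bayes-optimal. With rich outcomes, this requires generating from generated data, to a depth that grows with the horizon.

The results have limits. The polynomial in Theorem 1 has high degree, so the algorithm is not yet practical. The lower bound uses many actions and treats the model as a black box whose contexts consist of observed or generated outcomes. Access to model weights, or regularity in how outcomes carry information, might avoid it. Finally, the factor $d^2$ leaves the depth needed for a constant ratio between $\Omega(\log T/\log\log T)$ and $O(\log T)$.

## Appendix A: Theoretical results

### A.1 Proof of Lemma 1

We use backward induction on the level and condition on $\hat m$. Put $c=w_j(\lambda-\hat m)$ and $r=(1-w_j)P(h,\lambda)$.

If $c\le0$, the output is a single trial, with mean $r-c=\mathbb E(r-\Gamma c)_+$.

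If $c>0$, trials succeed with probability $r$. When $r=0$ the output is $0$, as required. Otherwise, view the trials in step 4 as the points of a unit-rate Poisson process. The successes form a process of rate $r$, and $G$ is its $k$th arrival time. Thus $rG/k$ has the law of $\Gamma$, and the output has mean
$$
r\,\mathbb E(1-c\Gamma/r)_+=\mathbb E(r-\Gamma c)_+ .
$$
The expected number of trials is $1+r\cdot k/r=k+1$. Averaging over $\hat m$ finishes the proof. ∎

### A.2 Performance in the simulator

Write $U=F_+$.

**Lemma 2.**

(a) For every state $h$, there is a random variable $\xi(h)\in[0,1]$ with mean $m(h)$ such that $U(h,\lambda)=\mathbb E(\xi(h)-\lambda)_+$ for all $\lambda$. The function $F(h,\cdot)$ is decreasing and 1-Lipschitz, with $F(h,0)\ge0\ge F(h,1)$.

(b) If $h'$ is at level $j+1$, then
$$
U(h',\lambda)\le W(h',\lambda)\le U(h',\lambda)+\frac{b_j}{T}\big(\lambda-m(h')\big)_++\frac\zeta2 .
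$$

*Proof.* (a) By backward induction, $W(h,\cdot)$ and $U(h,\cdot)$ are convex, equal $m(h)-\lambda$ for $\lambda\le0$, and vanish for $\lambda\ge1$. For $\lambda\le 0$ this uses that the positive parts are inactive and that $\mathbb E\Gamma=1$. For any function with these three properties, one plus its right derivative is the distribution function of a variable in $[0,1]$ that represents it as stated. In particular, $W$ has slopes in $[-1,0]$, which gives the claims about $F$.

(b) The first inequality is Jensen's. For the second, replacing $\hat m$ by $m(h')$ changes $W$ by at most $\mathbb E|\hat m-m(h')|\le\zeta/2$.

Put $c=w_{j+1}(\lambda-m(h'))$ and $r=(1-w_{j+1})P(h',\lambda)$. If $c\le0$ or $r=0$, then $\mathbb E(r-\Gamma c)_+=(r-c)_+$. This covers the case $j+1=L$. Otherwise,
$$
\mathbb E(r-\Gamma c)_+\le(r-c)_++c\,\mathbb E(1-\Gamma)_+\le(r-c)_++\frac{c}{2\sqrt k}.
$$
With $x=B^j(B-1)\ge1$, we have $b_j\ge\lfloor x\rfloor\ge x/2$ and $b_{j+1}\le\lceil Bx\rceil\le 3Bx/2$. Hence $w_{j+1}\le2b_{j+1}/T\le6Bb_j/T$. Since $2\sqrt k\ge6B$, the claim follows. ∎

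A *block policy* plays whole blocks and reads only the first $H$ outcomes of each action. We let it run forever. Its value at discount factor $\beta$ is
$$
J_\beta(\pi)=(1-\beta)\,\mathbb E\sum_{t\ge1}\beta^{t-1}X^{(A_t)} .
$$
We write $J^*_\beta$ or $\hat J_\beta$ according to whether outcomes are drawn from $p^*$ or $\hat p$. Features have their true law in both cases.

Call an index $g\in[0,1]$ *accurate* if $-3\zeta\le F(h,g)\le0$. Let $\gamma=e^{-1/T}$, so that $\rho=\gamma^2$.

**Lemma 3.** Suppose a block policy $\pi^\circ$ always chooses a largest index, and all its indices are accurate. Then every block policy $\pi'$ satisfies
$$
\hat J_\gamma(\pi^\circ)\ge\hat J_\rho(\pi')-4\zeta(T+1).
$$

*Proof.* For states $(h_a)$, let $\Phi=\mathbb E\max_a\xi(h_a)$, with independent prizes. Fix an action in state $h$ at level $j$. Write $m=m(h)$ and $b=b_j$, and let $\Lambda$ be the largest prize of the other actions. Then
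$$
\Phi=\mathbb E[\Lambda+U(h,\Lambda)].
$$

Suppose first that $j<L$. Let $\Phi'=\mathbb E[\Lambda+U(h',\Lambda)]$ be the expected potential after the block. Since $U(h',\lambda)\ge(m(h')-\lambda)_+$ and $\mathbb E\,m(h')=m$,
$$
\Phi'-m\ge\mathbb E\big(\Lambda-m(h')\big)_+\ge0. \tag{1}
$$
The definition of $F$ gives
$$
\mathbb E[\Lambda+F(h,\Lambda)]-m=\rho^b\big(\mathbb E[\Lambda+W(h',\Lambda)]-m\big). \tag{2}
$$
Using $U\ge F$ and $W\ge U$, we obtain for every action
$$
\Phi\ge(1-\rho^b)m+\rho^b\Phi'. \tag{3}
$$

Now take the action chosen by $\pi^\circ$, with index $g$. Accuracy gives $U(h_a,g_a)=0$, so $\xi(h_a)\le g_a$ almost surely for every $a$. Hence $\Lambda\le g$, and $F(h,\Lambda)\ge F(h,g)\ge-3\zeta$. It follows that $U(h,\Lambda)\le F(h,\Lambda)+3\zeta$. Combining (2), Lemma 2(b) and (1),
$$
\Phi-m\le\rho^b(1+b/T)(\Phi'-m)+4\zeta .
$$
Because $\rho^b(1+b/T)\le\gamma^b$ and $\Phi'\ge m$,
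$$
\Phi\le(1-\gamma^b)m+\gamma^b\Phi'+4\zeta. \tag{4}
$$

At level $L$ we have $F(h,\lambda)=m-\lambda$. The same comparisons between $U$ and $F$ give (3) and (4) with $b=\infty$.

A block that starts after $t$ rounds contributes $\beta^t(1-\beta^b)m$ to $\hat J_\beta$ in conditional expectation. Every block policy plays at most $KL+1$ blocks. Let $\Phi_0$ be the initial potential. Iterating (3) gives $\hat J_\rho(\pi')\le\mathbb E\Phi_0$. Iterating (4) gives $\mathbb E\Phi_0\le\hat J_\gamma(\pi^\circ)+4\zeta/(1-\gamma)$. Finally, $1/(1-\gamma)\le T+1$. ∎

### A.3 Proof of Theorem 1

**Depth.** From a real state at level $j$, the algorithm generates at most $L-j$ successors in succession, followed by a completion to draw $X$. Its depth is at most $L+1=d$.

**Accuracy.** At most $Kd$ indices are computed. By Hoeffding's inequality, $O(\zeta^{-2}\log(Kd/\zeta))$ samples per grid point make all estimates correct to within $\zeta$, except with probability $\zeta$.

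On this event every index $g$ is accurate. The selection rule, together with $F(h,1)\le0$, gives $F(h,g)\le0$. If $g>0$, the preceding grid point has $F\ge-2\zeta$, so $F(h,g)\ge-3\zeta$. If $g=0$, then $F(h,g)\ge0$.

**Cost.** Let $C_j$ be the supremum of the expected number of outcomes generated by Coin at level $j$. Whether a trial is run does not depend on that trial's own randomness. Lemma 1 and Wald's identity therefore give
$$
C_L\le T\zeta^{-2},\qquad C_j\le T\zeta^{-2}+(k+1)(T+C_{j+1}).
$$
Thus $C_j\le2T(\zeta^{-2}+k+1)(k+1)^L$. Since $d\le\log_2T$,
$$
(k+1)^L\le(10B^2)^d=10^dT^2\le T^6 .
$$
The expected total is therefore at most $K\cdot\mathrm{poly}(T,1/\eta,\log K)$. We cap generation at $1/\zeta$ times this bound and play arbitrarily if the cap is reached.

Let $\pi^\circ$ be the uncapped algorithm with every inaccurate index replaced by the root of $F(h,\cdot)$. Algorithm 2 agrees with $\pi^\circ$ except with probability $2\zeta$, so
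$$
\mathrm{Reg}\le\mathrm{Reg}(\pi^\circ)+2\zeta T.
$$

**A block comparator.** Block policies do not read $X$, so under $p^*$ we have $\mathbb EX^{(A_t)}=\mathbb E\mu_{A_t}$.

Given any policy $\pi$, define a block policy $\pi'$ as follows. It first simulates $H$ rounds of $\pi$, playing a new block whenever it needs an outcome that it does not yet hold. This determines the first $H+1=\lceil T/B\rceil$ actions of $\pi$. It then picks one of these actions uniformly at random and plays it forever.

If the simulation needs $i$ outcomes of an action, with $n_j<i\le n_{j+1}$, then $\pi'$ plays that action $n_{j+1}<B^{j+1}\le Bi$ times. Gaps are nonnegative, so the first phase has expected total regret at most $B\,\mathrm{Reg}(\pi)$. The action in the second phase has expected gap at most $B\,\mathrm{Reg}(\pi)/T$. Since $1-\rho\le2/T$,
$$
\mathbb E\mu^*-J^*_\rho(\pi')\le3B\,\mathrm{Reg}(\pi)/T. \tag{5}
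$$

**Change of model.** This step is the simulator argument of Cai et al. Let $\delta$ be the total variation distance between the laws of $(Z^{(a)},Y^{(a)}_{1:H+1})_a$ under $p^*$ and $\hat p$. Independence and Pinsker's inequality give $\delta\le\sqrt{K\varepsilon/2}$.

The value of a block policy is the mean of a $[0,1]$-valued function of this table and an independent seed. Hence $|J^*_\beta-\hat J_\beta|\le\delta$. Apply this to $\pi^\circ$ and $\pi'$, use Lemma 3 and (5), and take the infimum over $\pi$:
$$
\mathbb E\mu^*-J^*_\gamma(\pi^\circ)\le\frac{3B\,\mathrm{OPT}}{T}+2\delta+4\zeta(T+1).
$$
The left side is a weighted sum of nonnegative gaps. Each of the first $T$ weights is at least $(1-\gamma)\gamma^{T-1}\ge1/(eT)$. Therefore
$$
\mathrm{Reg}\le3eB\,\mathrm{OPT}+2eT\delta+20\zeta T^2. \tag{6}
$$
The theorem follows from $3e<9$, $e\sqrt2<4$ and $20\zeta T^2\le\eta$. ∎

### A.4 Proof of Theorem 2

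In this subsection, set
$$
B=\big\lceil(8(d+1)n)^{1/d}\big\rceil,\qquad q=\frac{n}{2T},\qquad \Delta=\frac1{16\sqrt n},\qquad K=\Big\lceil\frac{2B^d}{q}\log(16T)\Big\rceil .
$$
Since $n^{1/d}\ge2d$, the rounding increases $B^d$ and $B^{d-1}$ by a factor at most $\sqrt e$. Hence
$$
B\ge2d,\qquad B^{d-1}\le27d\,n^{1-1/d},\qquad K=O(dT\log T).
$$
Also put $\nu=(d+1)(K+Q)$ and $N=8\nu^2$.

**The instance.** An action has independent hidden bits $s_0,\dots,s_d$. The first $d$ have mean $1/B$, and $s_d$ has mean $q$. Its mean reward is $\mu=\frac12+\Delta s_d$, and we call it *good* if $s_d=1$. With $s_{-1}=1$, define the messages
$$
u_i=(s_{i-1},\,s_{i-1}s_i)\in\{00,10,11\},\qquad 0\le i\le d .
$$
The following property is used throughout.

> (∗) The messages $u_{0:i}$ reveal $s_0,\dots,s_{i-1}$, and reveal $s_i$ exactly when $s_{i-1}=1$. Given $u_{0:i}$, the unrevealed bits are independent with their prior laws.

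A *codebook* is a bijection $\phi:\{00,10,11\}\times[N]\to[3N]$, and is part of $p^*$. The action's symbols are $x_i=\phi(u_i,I_i)$, where the indices $I_i$ are independent and uniform on $[N]$. Its feature is $Z=x_0$.

Given the bits and symbols, outcomes are i.i.d. Each consists of a prefix $x_{0:J}$ and an independent Bernoulli($\mu$) reward. Here $J\in\{1,\dots,d\}$ and $\mathbb P(J\ge i)=B^{1-i}$. On contexts of probability zero, the model returns a dummy outcome. Assumptions 1 and 2 hold, and outcomes have $O(d\log(TQ))$ bits.

**Step 1: The Bayes-optimal regret.** A policy that knows the codebook tests, one at a time, the actions with $s_0=1$. A test begins at stage $0$. At stage $i<d$, the policy plays until it sees $J>i$. It advances to stage $i+1$ if $J=i+1$ and $u_{i+1}=11$, and abandons the action otherwise. An action that reaches stage $d$ is good, and is played for all remaining rounds.

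A test reaches stage $i<d$ with probability at most $B^{-i}$ and then spends $B^i$ plays there on average. It therefore takes at most $d$ plays in expectation. It succeeds with probability
$$
qB^{1-d}(1-1/B)^{d-1}\ge qB^{1-d}/2.
$$
By Wald's identity, the expected number of testing plays is at most $2dB^{d-1}/q$. The probability that none of the $K$ actions would yield a successful test is at most $\exp(-KqB^{-d}/2)\le1/(16T)$. For every codebook, then,
$$
\mathrm{OPT}\le\Delta\Big(\frac{4dB^{d-1}T}{n}+1\Big)\le\frac{9d^2}{n^{1/d}}\cdot\frac{T}{\sqrt n}.
$$
The same estimate shows that a good action exists with probability at least $15/16$.

**Step 2: Symbols are only names.** Draw $\phi$ uniformly at random. A call can be answered by drawing the bits and the remaining symbols from their posterior, and then drawing i.i.d. outcomes. At most $\nu$ symbols are drawn in the entire interaction.

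While their indices $I_i$ are distinct, the symbols form a uniformly random sequence of distinct elements, whatever the messages are. An index repeats with probability at most $\nu^2/(2N)=1/16$. At this cost in total variation, we may assume that all drawn symbols are distinct names, independent of everything else.

Call a drawn prefix $x_{0:i}$ a *node at level $i$*. A context of positive probability has nested prefixes. It matters only through its longest prefix and its rewards, and the rewards affect only the odds of $s_d$.

**Step 3: Depth $d$ reveals nothing about $s_0$.** For a node $v$, define a random object $\mathcal T_r(v)$ recursively. Conditioning on $v$ will mean conditioning on its messages. The object $\mathcal T_0(v)$ is empty. For $r\ge1$, the object $\mathcal T_r(v)$ records:

- the probability $\mathbb P(s_d=1\mid v)$;
- for each value $\sigma$ of $s_d$ that is possible given $v$, a list of $Q$ independent paths from $v$ to level $d$, drawn conditionally on $s_d=\sigma$;
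- a conditionally independent copy of $\mathcal T_{r-1}(v')$ at each new node $v'$ on those paths.

It does not record the messages.

The object $\mathcal T_d(x_0)$ suffices to answer all calls about an action that has not been played. Given a context with longest prefix $v$, the agent computes the posterior of $s_d$ from $\mathbb P(s_d=1\mid v)$ and the rewards in the context. This is also the posterior of $\mu$. It draws $\sigma$ from that posterior, takes an unused path for $\sigma$, and draws the prefix lengths and rewards itself.

The required paths are always available. By induction on depth, every node within an outcome of depth $i$ carries some $\mathcal T_r$ with $r\ge d-i$. A call of depth at most $d$ therefore finds $r\ge1$.

*Claim.* For $1\le r\le d$, the law of $\mathcal T_r(v)$ depends only on the level of $v$ and on the conditional law of $s_{d-r+1:d}$ given $v$.

For $r=1$ this is the definition. Let $r\ge2$, and consider one path together with the bits $s$ drawn for it. By induction, the law of the object attached to its level-$l$ node $v'$ is determined by $l$ and the conditional law of $s_{d-r+2:d}$ given $v'$. By (∗), that conditional law is determined by $l$ and the realized values $s_{d-r+1:d}$. The joint law of the objects along the path therefore depends only on the law of $s_{d-r+1:d}$ given $v$ and $\sigma$. This proves the claim.

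Take $r=d$ and $v=x_0$. The bits $s_{1:d}$ are independent of $s_0$, so $\mathcal T_d(x_0)$ is independent of $s_0$.

We now strengthen the agent. It receives $\mathcal T_d(x_0)$ for every action at the start. Once it selects an action for the first time, it receives $u_0$ and all the messages in that action's object. After each play it also receives the messages of the observed prefix. It can now answer every call itself.

For this agent, a newly selected action has $s_0=1$ with conditional probability $1/B$. The generated messages say nothing about the action's real bits beyond $s_0$.

**Step 4: The agent rarely identifies a good action.** Define the *level* of a played action as that of its longest observed prefix. Call the action *certified* if its level is $d$ and $u_d=11$. Let $\tau$ be the first round in which some action becomes certified.

Consider first a null experiment $\mathbb P_0$ in which all real rewards are fair coins. Under $\mathbb P_0$, unrevealed bits retain their prior laws given the agent's information. Set
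$$
\psi_i=\prod_{j>i}\mathbb P(s_j=1),
$$
so that $\psi_d=1$ and $\psi_i=qB^{i+1-d}$ for $i<d$. Give an action at level $i$ the potential $\psi_i\mathbf 1\{u_i=11\}$, and give unplayed actions potential zero.

We bound the expected increase in one round. At a first play, revealing $u_0$ puts the action at level $0$ and adds $\psi_0/B=qB^{-d}$ on average. Next suppose the action is at level $i$ and the play gives $J=l>i$. There are two cases.

- If $l=i+1$ and $u_i=11$, the new potential has mean $\mathbb P(s_l=1)\psi_l=\psi_i$. There is no expected increase.
- Otherwise, by (∗), $s_l$ is unrevealed and $s_{l-1}$ is either unrevealed or zero. The new potential has mean at most $\psi_{l-1}/B$. Since $\mathbb P(J=l)\le B^{1-l}$, this value of $l$ contributes at most $qB^{-d}$.

The total potential thus grows by at most $(d+1)qB^{-d}$ per round in expectation. A certified action keeps potential $1$, so
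$$
\mathbb P_0(\tau\le T)\le(d+1)TqB^{-d}\le1/16 .
$$

In each round $t\le\tau$, the selected action has $s_d$ unrevealed or known to be zero. Under $\mathbb P_0$, the expected number of good plays through round $\tau\wedge T$ is therefore at most $qT$.

Let $V=1$ if $\tau\le T$, and otherwise let $V$ be the fraction of the $T$ plays that are good. Then $V$ bounds that fraction in all cases, and
$$
\mathbb E_0V\le\tfrac1{16}+q\le\tfrac9{16}.
$$

**Step 5: Restoring the rewards.** Compare the two laws of all hidden variables and of the observations through round $\tau\wedge T$. They differ only in the rewards of good plays. By the chain rule,
$$
D_{\rm KL}(\mathbb P_0\|\mathbb P)\le qT\cdot\big(-\tfrac12\log(1-4\Delta^2)\big)\le4qT\Delta^2=\tfrac1{128}.
$$
Pinsker's inequality gives $\mathbb EV\le10/16$. Undoing the coupling of Step 2 adds at most $1/16$.

Averaged over codebooks, the expected fraction of good plays is thus at most $11/16$, while a good action exists with probability at least $15/16$. For some codebook,
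$$
\mathrm{Reg}\ge\frac{\Delta T}{4}=\frac{T}{64\sqrt n}.
$$
∎

### A.5 Proof of Proposition 1

For each action, generate $M=\lceil9K^2T^2(T+1)^A/\eta^2\rceil$ sequences of length $T$ from its features alone. Record the count vector of each sequence. There are at most $(T+1)^A$ such vectors, so their empirical law has expected total variation error at most $\frac12\sqrt{(T+1)^A/M}\le\eta/(6KT)$.

Define a new model for the action by drawing a count vector from this empirical law and ordering its outcomes uniformly at random. Run Algorithm 2 on these models with $d=\lfloor\log_2T\rfloor$. This requires no further calls.

The proof of (6) applies conditionally on the features and the generated sequences, with a separate model for each action. Random reordering preserves $p^*$ and cannot increase total variation. Hence the expected distance between the table laws is at most $\sqrt{K\varepsilon/2}+\eta/(6T)$. Substituting this for $\delta$ in (6) gives the result. ∎

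### A.6 Proof of Proposition 2

**The instance.** Let $\mathbb F$ be a sufficiently large finite field, and fix $E\subset\mathbb F$ with $|E|=2T$. A task is a uniformly random polynomial $u$ over $\mathbb F$ of degree less than $T$.

For each $i\in E$ there is a *probe* action, with constant outcome $u(i)$ and reward $0$. There are also $4T$ *candidate* actions. Candidate $f(u)$ always pays $1$ and the others pay $0$, where
$$
f(u)=\varphi(\ell(u)),\qquad \ell(u)=\sum_{i\in I}c_iu(i).
$$
The task distribution is specified by a $\kappa$-subset $I\subset E$, coefficients $c_i\in\mathbb F$, and a map $\varphi:\mathbb F\to[4T]$. Playing the probes in $I$ identifies $f(u)$, so $\mathrm{OPT}\le\kappa$. We choose $I$, $c$ and $\varphi$ uniformly at random.

**Answering calls.** A call can be answered using only evaluations of $f$. Reject the partial table at once if it contradicts itself or excludes every candidate. Otherwise, scan the polynomials that match its probe entries in uniformly random order. Return the table of the first one whose value under $f$ matches the candidate entries, and reject if there is none.

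**A reference experiment.** Suppose instead that calls use a uniformly random function $f$, and that the real paying candidate is uniform and independent of $(u,f)$. The agent then finds that candidate with probability at most $1/4$.

Let $Q$ be the call budget, and let $\mathcal U$ be the set of polynomials evaluated before the last action. Each new evaluation ends its call with conditional probability at least $1/(4T)$. Thus $\mathbb E|\mathcal U|\le4TQ$. Except with probability $1/10$,
$$
|\mathcal U|\le40TQ\le2^{\kappa/2}/5.
$$

**Coupling.** Draw $(I,c)$ independently of the reference experiment. By sampling $\varphi$ lazily, we can make the two experiments agree unless $u\in\mathcal U$, or $\ell$ takes the same value on two distinct members of $\mathcal U\cup\{u\}$.

Before the last action, at most $T-1$ values of $u$ have been observed. Given the run, $u$ is therefore uniform on at least $|\mathbb F|$ polynomials, and $\mathbb P(u\in\mathcal U)\le4TQ/|\mathbb F|$.

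Two distinct polynomials agree on fewer than half of the points of $E$. They collide under $\ell$ with probability at most $2^{-\kappa}+1/|\mathbb F|$. On the size event above there are at most $2^\kappa/25$ pairs.

For large $\mathbb F$, the agent therefore finds the paying candidate with probability at most $\frac14+\frac1{10}+\frac1{25}+\frac1{10}<\frac12$. Some choice of $(I,c,\varphi)$ gives $\mathrm{Reg}\ge T/2$. ∎
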